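\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\DIC}{\operatorname{DICMR}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hs}{\widehat{\sigma}}

\title{\bf Consistent Rank Selection by Density Power Divergence under Heavy Tails and Adversarial Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Divergence Information Criterion for Matrix Rank (DICMR) of Roy, Ghosh and Basu selects the rank of a noisy $n\times p$ matrix by penalizing a bounded loss. Its existing theory compares rank zero with rank one, without outliers, and gives probability only between $1/2$ and $1$ of avoiding overestimation. We show that, when the loss is actually minimized, the original criterion selects the true rank with probability tending to zero. We then prove that a larger penalty gives consistency against all competing ranks up to a fixed fraction of $\min(n,p)$, with exponentially small error probability. The noise needs no moments, the signal need not be bounded or incoherent, and an adversary may alter a fraction $\varepsilon$ of every row and column. For incoherent signals of bounded rank and $n\asymp p$, singular values of order $\sqrt n+\varepsilon n$ suffice, and no estimator can improve this order. The main tool is a log-free bound for bounded losses over all matrices of a given rank.
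\end{abstract}

\noindent{\it Keywords:} Rank Selection, Minimum Divergence Estimation, Minimal Penalty, Adversarial Contamination.

\section{Introduction}

Every low-rank method needs a value for the rank, and a few gross errors in the data can mislead the classical rules for choosing it. \citet{rgb} therefore proposed DICMR, which penalizes the density power divergence (DPD) of \citet{basu}. Their main result, on selection consistency, has two parts. Both assume that there are no outliers and that the errors follow the model density. The first says that rank one is preferred to rank zero when the signal dominates the noise entry by entry. The second says that, for pure noise, rank zero is preferred to rank one with limiting probability at least $\frac12+\frac12\max\{0,1-t_\alpha^{-2}\}$, for an explicit finite $t_\alpha$.

This paper gives three results.
\begin{enumerate}
\item With a larger penalty, the criterion recovers the rank exactly, outside an event of probability $4e^{-(n+p)}$ (Theorem~\ref{thm:main}). The result is non-asymptotic, and it allows growing rank, misspecified heavy-tailed noise and adversarial outliers. In the setting of \citet{rgb}, it lowers the squared signal strength required from order $np$ to order $n+p$.
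\item The penalty must be enlarged. For minimizers of the DPD objective, the original criterion selects the true rank with probability tending to zero, so the bound quoted above does not hold for them (Theorem~\ref{thm:penalty}).
\item For $n\asymp p$, our signal condition has the best possible order when the rank is bounded. Its dependence on a growing rank is also optimal in a range where outliers are the main difficulty (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Mathematical Description of the Problem}

We observe the $n\times p$ matrix
\begin{equation}\label{eq:model}
X=L+S+E
\end{equation}
and wish to find $r=\rank(L)$. The matrix $L$ is deterministic, and $E$ has i.i.d.\ symmetric entries. The matrix $S$ is \emph{$\varepsilon$-sparse}: it has at most $\varepsilon p$ nonzero entries in each row and at most $\varepsilon n$ in each column. Their positions and values are arbitrary and may depend on $L$ and $E$. The number $\varepsilon\ge0$ is only an upper bound. The combined level of noise and outliers is measured by
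\[
\Lambda=n+p+\varepsilon^2np .
\]
When $n\asymp p$, as many as $n^{3/2}$ outliers leave the order of $\Lambda$ unchanged.

The criterion is scale equivariant and estimates the noise scale itself. We therefore state all results in units of that scale, which is defined in Assumption~\ref{as:noise}.

Singular values alone cannot measure the signal, since a single huge entry is both a rank-one matrix and an outlier. We use instead
\[
D(\Delta)=\sum_{i,j}\min\{\Delta_{ij}^2,1\},\qquad
\Gamma(L)=\min_{0\le k<r}\ \frac1{r-k}\ \inf_{\rank M\le k}D(M-L),
\]
with $\Gamma(0)=\infty$. Without the truncation at $1$, $\Gamma(L)$ would equal $\lambda_r^2$, where $\lambda_r$ is the smallest nonzero singular value of $L$. Proposition~\ref{prop:incoh} compares the two.

\subsection{Organization of the paper}

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:crit} defines the criterion. The results are stated and discussed in Section~\ref{sec:theory}, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

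\section{Existing Literature}\label{sec:lit}

\subsection{Penalization Methods}

For squared loss, \citet{baing} gave consistent criteria for pervasive factors, that is, for $\lambda_r^2\asymp np$. Under light-tailed noise, \citet{bsw} reached the order $n+p$. Minimal penalties, a notion due to \citet{bm}, were studied for least squares rank selection by \citet{giraud} and \citet{mukherjee}. These analyses rely on the fit being a truncated singular value decomposition, which the DPD fit is not.

Robust rules are available for quantile factor models \citep{cdg,liu} and for the Huber loss \citep{he}. \citet{cyc} gave a rule that needs no moments. These guarantees are stated for pervasive factors, and the quantile criteria restrict the fitted parameters to bounded sets. Some of these papers allow dependent errors, which we do not.

\subsection{Entrywise Transformations}

Applying a score function to each entry before computing singular values gives sharp detection thresholds under non-Gaussian noise \citep{perry,mry,jcl,feldman}. The constants there are exact, whereas ours are not. However, the method linearizes around a zero signal and needs the entries of $L$ to be small, which excludes strong components. Those papers do not treat adversarial outliers.

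\subsection{Other Approaches}

The row and column sparsity condition comes from convex matrix decomposition \citep{cspw,hkz}; see \citet{cfmy} for noisy recovery with random outliers. That theory assumes incoherence. Theorem~\ref{thm:main} assumes neither incoherence nor an entrywise bound, for the signal or for the fit, and it covers weak and strong components together. We know of no earlier rank selection guarantee of this kind.

Our proofs borrow several ideas. \citet{saj} used the theorem of \citet{warren} to obtain uniform laws of large numbers for low-rank matrices. \citet{cww} separated large from small coordinates to handle a bounded loss in linear regression. Lemma~\ref{lem:count} is an approximate version of the zero-pattern argument of \citet{rbg}. It and Lemma~\ref{lem:sparse} use the classical bound on rank by trace and Frobenius norm; see \citet{alon}.

\section{Divergence Information Criterion with a General Penalty}\label{sec:crit}

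Fix $\alpha>0$ and a model density $f$. Write $A_f=\int f^{1+\alpha}$ and $C^f_\beta=\int (f')^2f^{\beta-1}$. The DPD objective is
\[
H(M,\sigma)=\frac1{np}\sum_{i,j}V(X_{ij}-M_{ij},\sigma),\qquad
V(x,\sigma)=\sigma^{-\alpha}\Big[A_f-\Big(1+\frac1\alpha\Big)f^\alpha\Big(\frac x\sigma\Big)\Big].
\]
Let $(\hM_k,\hs_k)$, $0\le k\le K$, be fits with $\rank\hM_k\le k$ that solve the scale equation $\partial_\sigma H(\hM_k,\hs_k)=0$. For $\tau,\tau'\ge0$, put $w_k=\tau k+\tau'k^2$ and
\begin{equation}\label{eq:crit}
\DIC(k)=H(\hM_k,\hs_k)+w_k\,\frac{n+p}{2np}\,\hs_k^{-\alpha}\,\frac{C^f_{2\alpha}}{C^f_\alpha}.
\end{equation}
The estimate $\widehat r$ is any minimizer of \eqref{eq:crit} over $0\le k\le K$. The criterion of \citet{rgb} is the case $\tau=1$, $\tau'=0$.

The infimum of $H$ need not be attained, so we allow a small tolerance. We call the fits \emph{optimal} if, for every $k$,
\[
H(\hM_k,\hs_k)\le\inf_{\rank M\le k,\ \sigma>0}H(M,\sigma)+\frac1{np}.
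\]
For consistency we need less. We call the fits \emph{admissible} if the single fit of rank $r$ is about as good as the truth:
\[
H(\hM_r,\hs_r)\le\inf_{\sigma>0}H(L,\sigma)+\frac1{np}.
\]
The fits at the other ranks may then be any stationary points.

\section{Theoretical Studies}\label{sec:theory}

\begin{assumption}\label{as:model}
The density $f$ is positive, even and nonincreasing on $[0,\infty)$. The function $f^\alpha$ is three times continuously differentiable, and for some $\zeta>0$ its $j$-th derivative is $O(|x|^{-j-\zeta})$ as $|x|\to\infty$, for $0\le j\le3$.
\end{assumption}

The normal, logistic and Student densities qualify for every $\alpha>0$.

\begin{assumption}\label{as:noise}
The entries of $E$ are i.i.d.\ and symmetric. For some $c_0>0$ and a suitable unit of measurement, the function $h(x,\sigma)=\E V(E_{11}-x,\sigma)$ satisfies, for all $x\in\R$ and $\sigma>0$,
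\[
h(x,\sigma)-h(0,1)\ge c_0\max\{1,\sigma^{-\alpha}\}\min\{1,\,x^2+(\sigma-1)^2\}.
\]
\end{assumption}

This is a quantitative form of the usual requirement that the population DPD has a unique, nondegenerate minimizer. The unit is the minimizing scale. The assumption survives a constant fraction of contamination with arbitrary tails.

\begin{proposition}\label{prop:contam}
Under Assumption~\ref{as:model}, there are $\delta_0,c_0>0$ such that Assumption~\ref{as:noise} holds for every error law $(1-\delta)f(x)\,dx+\delta Q$ with $\delta\le\delta_0$ and $Q$ symmetric. For $\delta=0$ no change of unit is needed.
\end{proposition}

\subsection{Selection Consistency}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:noise}, there are $c_1,C_1>0$, depending only on $f,\alpha,c_0$, with the following property. Put $\gamma=\tau+\tau'(r+1)$, and suppose that $K\ge\max\{r,1\}$ and
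\begin{equation}\label{eq:size}
\varepsilon+(K+\gamma r)\,\frac{n+p}{np}\le c_1 .
\end{equation}
Then, with probability at least $1-4e^{-\Lambda}$, the following hold for all $\varepsilon$-sparse $S$ and all admissible fits.
\begin{enumerate}
\item If $\Gamma(L)\ge C_1\{\gamma(n+p)+r\Lambda\}$, then $\DIC(k)>\DIC(r)$ for all $k<r$.
\item If $\gamma(n+p)\ge C_1(r+1)\Lambda$, then $\DIC(k)>\DIC(r)$ for all $r<k\le K$.
\item If $\tau'=0$ and $\tau(n+p)\ge C_1\Lambda$, then $\widehat r\le2r$ and $D(\hM_{\widehat r}-L)\le C_1\tau r(n+p)$.
\end{enumerate}
\end{theorem}

Part 3 needs no signal condition. When $\Lambda\asymp n+p$, it applies to ranks up to a fixed fraction of $\min(n,p)$. Parts 1 and 2 give exact recovery with a penalty that does not involve $r$.

\begin{corollary}\label{cor:exact}
Under the same assumptions, take $\tau=0$, $\tau'=C_1\Lambda/(n+p)$ and $K\ge\max\{r,1\}$. There are $c_2,C_2>0$, depending only on $f,\alpha,c_0$, such that
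\[
\varepsilon+\frac{K(n+p)+r^2\Lambda}{np}\le c_2
\qquad\text{and}\qquad
\Gamma(L)\ge C_2\,r\Lambda
\]
imply $\prob(\widehat r=r)\ge1-4e^{-\Lambda}$ for admissible fits.
\end{corollary}

If $r$ is bounded and $\Lambda\asymp n+p$, the original linear penalty times a large constant $\tau$ also works. A slowly diverging $\tau$ avoids the need to know $C_1$, at the cost of the same factor in the signal condition.

The next result translates the signal condition into singular values. Call $L$ $\mu$-incoherent if the rows of its left and right singular vector matrices have squared norms at most $\mu r/n$ and $\mu r/p$, respectively.

\begin{proposition}\label{prop:incoh}
If $L\neq0$ is $\mu$-incoherent and $\min(n,p)\ge44\mu r^2$, then
\[
\min\Big\{\frac{\lambda_r^2}4,\ \frac{\min(n,p)^2}{968\mu^2r^4}\Big\}\le\Gamma(L)\le\lambda_r^2 .
\]
\end{proposition}

Thus, for $n\asymp p$ large, $r$ and $\mu$ bounded and $\varepsilon$ below a constant, it suffices that $\lambda_r\ge C(\sqrt n+\varepsilon n)$. The other singular values may be arbitrarily large.

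Theorem 1 of \citet{rgb} assumes $r=1$ and $\hs_0\to\infty$ in our units. For optimal fits this forces $\Gamma(L)\ge c\,np$. Indeed, $H(0,1)\le H(L,1)+C\sqrt{\Gamma(L)/np}$, so Lemma~\ref{lem:basic}(a) would otherwise keep $\hs_0$ bounded. Part 1 with $\tau=1$, $\tau'=0$ gives their conclusion from $\Gamma(L)\ge C(n+p)$.

\subsection{Necessity of a Larger Penalty}

We now return to the setting of \citet{rgb}. For $n/p\to\rho\in(0,\infty)$, define
\[
\tau_a=(1+\alpha)\frac{(1+\sqrt\rho)^2}{1+\rho},\qquad
\tau_b=2\Big(1+\frac1\alpha\Big)\big(f^\alpha(0)-A_f\big)\frac{C^f_\alpha}{C^f_{2\alpha}}.
\]

\begin{theorem}\label{thm:penalty}
Suppose that Assumption~\ref{as:model} holds, the errors have density $f$, $S=0$ and $n/p\to\rho$. Let $\tau'=0$ and let the fits be optimal.
\begin{enumerate}
\item For every sequence of matrices $L$ with $r=o(\sqrt n)$ and every fixed $\tau<\tau_a$,
\[
\prob\big(\DIC(r+1)<\DIC(r)\big)\to1 .
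\]
\item Let $L=0$. There is a bounded deterministic sequence $\tau^*_{n,p}$, with $\liminf\tau^*_{n,p}\ge\max\{\tau_a,\tau_b\}$, such that for every bounded sequence of multipliers $\tau$,
\[
\prob\big(\DIC(0)<\DIC(1)\big)\to
\begin{cases}
1&\text{if }\sqrt n\,(\tau-\tau^*_{n,p})\to+\infty,\\
0&\text{if }\sqrt n\,(\tau-\tau^*_{n,p})\to-\infty.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Since $\tau_a>1$, part 1 applies to the original criterion for every $\alpha$ and $\rho$. For optimal fits, the probability that Theorem 2 of \citet{rgb} bounds below by $1/2$ therefore tends to zero. The proof given there applies a law of large numbers to the fitted residuals as though the fit were independent of the data. The effect this omits has the same order as the penalty. Theorem~\ref{thm:penalty} makes no claim about an algorithm that stops at an inferior stationary point.

The bound $\tau_a$ comes from fitting a leading singular pair of the score matrix, as in least squares. The bound $\tau_b$ is particular to bounded losses. It comes from a rank-one matrix that reproduces one row and one column of the noise. For the normal model with $\alpha=1$, we have $\tau_b\approx2.15$, while $\tau_a\to2$ as $\rho\to\infty$. So the analogue of the least squares constant is not always sufficient.

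\subsection{Optimality}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let the errors be standard normal and $S=0$. For every estimator there is an $L$ of rank zero or one, with $\Gamma(L)\ge\sqrt{np}/2$, whose rank it misses with probability at least $2/5$.
\item Let $r\ge1$ and $1/\min(n,p)\le\varepsilon\le1/(2r^2)$. There are $L$ of rank $r-1$ and $L'$ of rank $r$ such that $L'-L$ is $\varepsilon$-sparse and
\[
\Gamma(L)\ge\frac{\varepsilon np}{4r}\ge\frac{r\varepsilon^2np}{4},\qquad
\Gamma(L')\ge\frac{r\varepsilon^2np}{4}.
\]
Hence, for any error law, every estimator misses one of these two ranks with probability at least $1/2$ under model~\eqref{eq:model}.
\end{enumerate}
\end{theorem}

Part 1 is the standard second moment bound (see \citealp{perry}), included for completeness. For $n\asymp p$, the two parts show that the condition $\Gamma(L)\gtrsim r\Lambda$ has the optimal order when $r$ is bounded. Part 2 shows the same for growing $r$ when $n^{-1/2}\lesssim\varepsilon\le1/(2r^2)$.

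The factor $r$ is needed in the penalty too. Suppose that $\varepsilon^2np\ge8C_1(n+p)$, that $\gamma(n+p)\le r\varepsilon^2np/(8C_1)$, and that \eqref{eq:size} holds. Regard $X=L'+E$ as data without outliers. By part 1 of Theorem~\ref{thm:main}, optimal fits give $\widehat r\ge r$ with probability at least $1-4e^{-(n+p)}$. The same data arise from $L$ with $S=L'-L$, and then the rank is overestimated.

\section{Conclusion}\label{sec:concl}

The penalty of DICMR is too small, but once it is enlarged the criterion is consistent under heavy tails and adversarial outliers, at the optimal order of signal strength in the regimes described above. Several questions remain. We have not computed $C_1$ or the limit of $\tau^*_{n,p}$. Our upper and lower bounds can differ by a factor of up to $r$ outside the range of Theorem~\ref{thm:lower}, and they also differ for very unequal $n$ and $p$. Finally, the guarantees are statistical. We do not prove that alternating regression, or any polynomial-time method, finds an admissible fit.

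\begin{thebibliography}{99}\small

\bibitem[Alon(2009)]{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.

\bibitem[Bai and Ng(2002)]{baing} J. Bai and S. Ng. Determining the number of factors in approximate factor models. \emph{Econometrica}, 70, 2002.

\bibitem[Bai and Silverstein(2010)]{bs} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem[Basu et~al.(1998)]{basu} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 1998.

\bibitem[Birg\'e and Massart(2007)]{bm} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem[Bloemendal et~al.(2014)]{bekyy} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.}, 19, 2014.

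\bibitem[Bunea et~al.(2011)]{bsw} F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Cen et~al.(2026)]{cyc} Z. Cen, H. Yan and H. Cho. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358, 2026.

\bibitem[Chandrasekaran et~al.(2011)]{cspw} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 21, 2011.

\bibitem[Chen et~al.(2021a)]{cdg} L. Chen, J. J. Dolado and J. Gonzalo. Quantile factor models. \emph{Econometrica}, 89, 2021.

\bibitem[Chen et~al.(2021b)]{cfmy} Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Clarkson et~al.(2019)]{cww} K. L. Clarkson, R. Wang and D. P. Woodruff. Dimensionality reduction for Tukey regression. In \emph{ICML}, 2019.

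\bibitem[Feldman(2023)]{feldman} M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040, 2023.

\bibitem[Giraud(2011)]{giraud} C. Giraud. Low rank multivariate regression. \emph{Electron. J. Stat.}, 5, 2011.

\bibitem[He et~al.(2023)]{he} Y. He, L. Li, D. Liu and W.-X. Zhou. Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817, 2023.

\bibitem[Hsu et~al.(2011)]{hkz} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Jung et~al.(2023)]{jcl} J. H. Jung, H. W. Chung and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331, 2023.

\bibitem[Liu(2026)]{liu} X. Liu. Approximate quantile factor models. arXiv:2610.33461, 2026.

\bibitem[Montanari et~al.(2018)]{mry} A. Montanari, F. Ruan and J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954, 2018.

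\bibitem[Mukherjee(2023)]{mukherjee} S. S. Mukherjee. Consistent model selection in the spiked Wigner model via AIC-type criteria. arXiv:2307.12982, 2023.

\bibitem[Perry et~al.(2018)]{perry} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

\bibitem[R\'onyai et~al.(2001)]{rbg} L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14, 2001.

\bibitem[Roy et~al.(2025)]{rgb} S. Roy, A. Ghosh and A. Basu. Robust rank estimation for noisy matrices. arXiv:2510.19583, 2025.

\bibitem[Srebro et~al.(2004)]{saj} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{NIPS}, 2004.

\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

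\bibitem[Warren(1968)]{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}

\appendix
\section{Appendix: Proofs of the Results}\label{sec:proofs}

Write $N=np$ and index entries by $\omega=(i,j)$. The constants $c,C>0$ may change from line to line. They depend only on $f,\alpha,c_0$, and also on $\rho$ in the proof of Theorem~\ref{thm:penalty}. We use the following known facts.
\begin{itemize}
\item[(F1)] If $P(z,\cdot)$ is a polynomial of degree at most two on $\R^d$ for each $z$, then the sets $\{z:P(z,\theta)>0\}$, $\theta\in\R^d$, have VC dimension at most $Cd$. This follows from the bound on sign patterns of \citet{warren}.
\item[(F2)] Under any probability measure, a class of VC dimension $v$ has $L^2$ covering numbers at most $(2/\delta)^{Cv}$ at scale $\delta\in(0,1)$ \citep[Theorem 8.3.18]{vershynin}.
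\item[(F3)] Let $\|Z_x-Z_y\|_{\psi_2}\le\|x-y\|$ on a set $T$ with covering numbers $\mathcal N(\delta)$. With probability at least $1-2e^{-t}$, we have $\sup_{x,y}|Z_x-Z_y|\le C\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta+C\sqrt t\operatorname{diam}T$ \citep[Theorem 8.1.6]{vershynin}.
\item[(F4)] Let an $n\times p$ matrix have i.i.d.\ entries from a fixed bounded law with mean zero and variance $b>0$, and let $n/p\to\rho$. Its $\lceil\sqrt n\rceil$ largest singular values are uniformly $(1+o_P(1))\sqrt b(\sqrt n+\sqrt p)$, by the Marchenko--Pastur law and the convergence of the norm \citep{bs}. For each $\delta>0$, the corresponding left and right singular vectors have all coordinates at most $n^{-1/2+\delta}$ in absolute value, with probability tending to one \citep[Theorem 2.8]{bekyy}.
\end{itemize}
We also use the inequality $(\operatorname{tr}B)^2\le\rank(B)\|B\|_F^2$, valid for every real square matrix $B$.

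\subsection{Bounded losses over low-rank matrices}

Throughout this subsection, $k\ge1$ and $d=k(n+p)$. A matrix of rank at most $k$ is a product of an $n\times k$ and a $k\times p$ matrix, so its entries are quadratic polynomials in $d$ variables.

The first lemma shows that the large entries of such a matrix can form only a few patterns, provided the threshold is chosen suitably.

\begin{lemma}\label{lem:count}
For each integer $m\ge1$ there is a family $\mathcal I_m$ of at most $(3e^3m^2)^d$ sets of entries, each of size at most $md$, with the following property. If $\rank\Delta\le k$ and $D(\Delta)\le md$, then $\sum_{\omega\notin I}\Delta_\omega^2\le4md$ for some $I\in\mathcal I_m$.
\end{lemma}

\begin{proof}
Put $\varphi(x)=\min\{|x|,1/|x|\}^{2m}$, with $\varphi(0)=0$. The integral $\int_1^2\varphi(x/t)\,dt/t$ is at most $x^2/(2m)$ for $|x|\le1$, and at most $1/m$ for all $x$. So for each $\Delta$ as in the statement there is a $t\in[1,2]$ with
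\[
\sum_\omega\varphi(\Delta_\omega/t)\le d/\log2\le2d .
\]
Set $I(\Delta)=\{\omega:|\Delta_\omega|>t\}$. This set has at most $D(\Delta)$ elements, and the sum of squares outside it is at most $4D(\Delta)$. Let $\mathcal I_m$ be the family of all these sets. It remains to count them.

For each $I\in\mathcal I_m$, fix one matrix $W^I=\Delta/t$ that produced it. Define $P_I(W)=\prod_{\omega\in I}W_\omega^m$ and the square matrix
\[
B_{I',I}=P_{I'}(W^I)/P_I(W^I),\qquad I',I\in\mathcal I_m .
\]
Its diagonal entries equal $1$. Since $|W^I_\omega|>1$ exactly when $\omega\in I$, we have $B_{I',I}^2=\prod_{\omega\in I'\triangle I}\varphi(W^I_\omega)$. Summing over all sets $I'$ gives
\[
\sum_{I'}B_{I',I}^2\le\prod_\omega\big(1+\varphi(W_\omega^I)\big)\le e^{2d}.
\]
Up to a rescaling of the columns, each row of $B$ lists the values, at a common set of points, of a polynomial of degree at most $2m^2d$ in $d$ variables. Hence
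\[
\rank B\le\binom{2m^2d+d}{d}\le(3em^2)^d .
\]
The trace inequality now gives $|\mathcal I_m|^2\le(3em^2)^d\,|\mathcal I_m|\,e^{2d}$.
\end{proof}

\begin{lemma}\label{lem:vc}
Fix a set $I$ of entries and $t>0$. With probability at least $1-e^{-t}$,
\[
\Big|\sum_{\omega\in I}\big\{F(E_\omega-\Delta_\omega)-\E F(E_\omega-\Delta_\omega)\big\}\Big|\le C\sqrt{|I|(d+t)}\int|F'|
\]
for all $\Delta$ of rank at most $k$ and all $F\in C^1(\R)$ with integrable derivative.
\end{lemma}

\begin{proof}
Since $F(x)=F(-\infty)+\int F'(y)\mathbf 1\{x>y\}\,dy$, it suffices to bound the centred sums of $\mathbf 1\{E_\omega-\Delta_\omega-y>0\}$ uniformly in $(\Delta,y)$. Given $E$, these indicators form a class on $I$ of VC dimension at most $Cd$, by (F1). Symmetrization, (F2) and (F3) bound the expected supremum by $C\sqrt{|I|d}$. The bounded differences inequality gives the tail.
\end{proof}

\begin{lemma}\label{lem:process}
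Let $F\in C^1(\R)$ satisfy $\sup|F'|\le1$ and $\int|F'|\le1$. For $\eta\in(0,1]$, define
\begin{align*}
Z_F(\Delta)&=\sum_\omega\big\{F(E_\omega-\Delta_\omega)-F(E_\omega)-\E[F(E_\omega-\Delta_\omega)-F(E_\omega)]\big\},\\
R_F&=\sup_{\rank\Delta\le k}\big\{|Z_F(\Delta)|-\eta D(\Delta)\big\}\ \ge0 .
\end{align*}
Then $(\E R_F^u)^{1/u}\le C_\eta u$ for every $u\ge d$.
\end{lemma}

\begin{proof}
Fix $m$ and $I\in\mathcal I_m$, and split $Z_F$ into the sums over $I$ and $I^c$. By Lemma~\ref{lem:vc}, the sum over $I$ is uniformly at most $C\sqrt{md(d+t)}$ in absolute value, with probability at least $1-e^{-t}$.

The sum over $I^c$ is indexed by the restriction $\Delta_{I^c}$. By Hoeffding's inequality, it has sub-Gaussian increments in the Euclidean metric. By (F1), the half-spaces $\{z:\langle z,\Delta_{I^c}\rangle>0\}$ have VC dimension at most $Cd$. Under the standard Gaussian measure, the half-spaces of two unit vectors $x,y$ differ on a set of measure $\angle(x,y)/\pi\ge\|x-y\|/\pi$. So by (F2), the directions of the vectors $\Delta_{I^c}$ have Euclidean covering numbers at most $(C/\delta)^{Cd}$. After discretizing the length, the same bound holds for all these vectors in the unit ball. By (F3), the sum over $I^c$ is at most $C\sqrt{md(d+t)}$ in absolute value, uniformly over $\|\Delta_{I^c}\|^2\le4md$, with probability at least $1-2e^{-t}$.

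Apply both bounds for all $m=2^j$, $j\ge0$, and all $I\in\mathcal I_m$, with $t+7(j+1)d$ in place of $t$. Since $\log|\mathcal I_m|\le(5+2j)d$, with probability at least $1-Ce^{-t}$ we have
\[
|Z_F(\Delta)|\le C\sqrt{2^jd\{(j+1)d+t\}}\le\tfrac\eta2\,2^jd+C_\eta(d+t)
\]
whenever $\rank\Delta\le k$ and $D(\Delta)\le2^jd$. The least such $j$ satisfies $2^jd\le2D(\Delta)+d$. Hence $\prob(R_F>C_\eta(d+t))\le Ce^{-t}$ for all $t>0$, and integration gives the claim.
\end{proof}

The next lemma is deterministic and controls the outliers. A \emph{matching} is a set of entries lying in distinct rows and distinct columns.

\begin{lemma}\label{lem:sparse}
Let $\rank\Delta\le k$ and $D=D(\Delta)$.
\begin{enumerate}
\item[(a)] For every matching $O$, $\ \sum_{\omega\in O}\min\{|\Delta_\omega|,1\}\le11\max\{k,\sqrt{kD}\}$.
\item[(b)] If $O$ is the support of an $\varepsilon$-sparse matrix and $\eta>0$, then
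\[
\sum_{\omega\in O}\min\{|\Delta_\omega|,1\}\le\eta D+C_\eta k\varepsilon^2N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $T=\max\{1,\sqrt{D/k}\}$. At most $D/T\le\sqrt{kD}$ rows contribute more than $T$ to $D$. Discard the entries of $O$ in those rows, and relabel so that the others form the diagonal of a square submatrix. Let $x_i=\min\{|\Delta_{ii}|,1\}$ and $x=\sum_ix_i$.

Form a random set $U$ by keeping each index independently with probability $q=1/(2T)$, and let
\[
U'=\Big\{i\in U:\sum_{j\in U\setminus\{i\}}\min\{\Delta_{ij}^2,1\}<1\Big\}.
\]
Markov's inequality gives $\prob(i\in U')\ge q/2$. The off-diagonal entries of the $U'\times U'$ submatrix are smaller than $1$ in absolute value. Multiply its $i$-th row by $\pm1/\max\{1,|\Delta_{ii}|\}$ to get a matrix $B$ with diagonal entries $x_i$. Then
\[
\rank B\le k,\qquad\E\operatorname{tr}B\ge qx/2,\qquad\E\|B\|_F^2\le qx+q^2D .
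\]
The trace inequality and Jensen's inequality give $x^2\le8kTx+4kD$, so $x\le8kT+2\sqrt{kD}$. Adding back the discarded entries proves (a).

(b) Let $t_1=\lfloor\varepsilon p\rfloor$ and $t_2=\lfloor\varepsilon n\rfloor$. If either is zero, $O$ is empty. Otherwise assume, by symmetry, that $t_1\ge t_2$. Replace each row of $\Delta$ by $\lceil t_1/t_2\rceil$ copies, and share its entries of $O$ among the copies, at most $t_2$ to each. The rank is unchanged, and $D$ is multiplied by at most $2t_1/t_2$. Every row and column now holds at most $t_2$ marked entries, so by K\"onig's edge colouring theorem they split into $t_2$ matchings. By (a), the sum is at most
\[
11t_2\big(k+\sqrt{2kDt_1/t_2}\big)\le11kt_1t_2+16\sqrt{kt_1t_2D}\le\eta D+C_\eta kt_1t_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}}

Assumption~\ref{as:model} implies two facts, uniformly over $\sigma\in[1/2,3/2]$. All partial derivatives of $V$ of order at most three are bounded. Also, $\int|\partial_x\partial_\sigma^lV(x,\sigma)|\,dx\le C$ for $l\le2$.

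As $h$ is even in $x$, it follows that
\begin{equation}\label{eq:hder}
|\partial_\sigma h(x,\sigma)-\partial_\sigma h(0,\sigma)|\le C\min\{x^2,1\}
\end{equation}
for these $\sigma$. Assumption~\ref{as:noise} gives $\partial_\sigma h(0,1)=0$ and $\partial_\sigma^2h(0,1)\ge2c_0$. We can therefore fix $J=[1-\delta,1+\delta]$, with $0<\delta\le1/2$, on which
\begin{equation}\label{eq:hcurv}
h(x,\sigma)-h(0,\sigma)\ge\tfrac{c_0}2\min\{x^2,1\},\qquad\partial_\sigma^2h(0,\sigma)\ge c_0 .
\end{equation}
Put $c_3=c_0\delta^2/4$ and $\Lambda_k=(k+r+1)\Lambda$.

\begin{lemma}\label{lem:basic}
Suppose that $K\ge\max\{r,1\}$ and that $\varepsilon+K(n+p)/N$ is below a small constant. With probability at least $1-4e^{-\Lambda}$, the following hold for all $\varepsilon$-sparse $S$, all $k\le K$ and all $M$ of rank at most $k$, with $\Delta=M-L$.
\begin{enumerate}
\item[(a)] If $H(M,\sigma)\le H(L,1)+c_3$, then $\sigma\in J$.
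\item[(b)] For $\sigma\in J$, $\ \partial_\sigma^2H(L,\sigma)\ge c_0/2$.
\item[(c)] For $\sigma\in J$, $\ N\{H(M,\sigma)-H(L,\sigma)\}\ge c_0D(\Delta)/4-C\Lambda_k$.
\item[(d)] For $\sigma\in J$, $\ N|\partial_\sigma H(M,\sigma)-\partial_\sigma H(L,\sigma)|\le C\{D(\Delta)+\Lambda_k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:vc} to the set of all entries, with rank $2K$ and $t=\Lambda$. The function $V(\cdot,\sigma)$ has total variation $C\sigma^{-\alpha}$, and $S$ affects at most $\varepsilon N$ entries. Thus, for all $\sigma>0$,
\[
\Big|H(M,\sigma)-\frac1N\sum_\omega h(\Delta_\omega,\sigma)\Big|
\le C\sigma^{-\alpha}\Big(\sqrt{\frac{K(n+p)+\Lambda}{N}}+\varepsilon\Big)\le c_3\sigma^{-\alpha}.
\]
In particular $H(L,1)\le h(0,1)+c_3$. For $\sigma\notin J$, Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:outside}
H(M,\sigma)\ge h(0,1)+3c_3\max\{1,\sigma^{-\alpha}\}.
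\end{equation}
This proves (a). On the same event, the choice $F=\partial_\sigma^2V(\cdot,\sigma)$ and \eqref{eq:hcurv} give (b).

For (c) and (d), let $F_{l,\sigma}=\partial_\sigma^lV(\cdot,\sigma)$. For $l\in\{0,1\}$ and $\sigma\in J$,
\begin{equation}\label{eq:decomp}
N\partial_\sigma^l\{H(M,\sigma)-H(L,\sigma)\}
=\sum_\omega\partial_\sigma^l\{h(\Delta_\omega,\sigma)-h(0,\sigma)\}+Z_{F_{l,\sigma}}(\Delta)+\xi,
\end{equation}
where $|\xi|\le C\sum_{S_\omega\ne0}\min\{|\Delta_\omega|,1\}$, because $F_{l,\sigma}$ is bounded and Lipschitz. Take $\eta=\min\{1,c_0/12\}$. Since $\rank\Delta\le k+r+1$, Lemma~\ref{lem:sparse}(b) gives $|\xi|\le\eta D(\Delta)+C\Lambda_k$.

Next, $Z_{F_{l,\sigma}}=Z_{F_{l,1}}+\int_1^\sigma Z_{F_{l+1,s}}\,ds$, and $J$ has length at most $1$. With $R_F$ defined for rank $k+r+1$, this gives
\[
\sup_{\sigma\in J,\ \Delta}\big\{|Z_{F_{l,\sigma}}(\Delta)|-2\eta D(\Delta)\big\}\le R_{F_{l,1}}+\int_JR_{F_{l+1,s}}\,ds .
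\]
Lemma~\ref{lem:process} applies to these functions after division by a constant. By Minkowski's inequality, the right side has $L^u$ norm at most $C\Lambda_k$ for $u=\Lambda_k$. It therefore exceeds $eC\Lambda_k$ with probability at most $e^{-\Lambda_k}$. These probabilities sum over $l$ and $k$ to at most $3e^{-\Lambda}$. Substituting the bounds into \eqref{eq:decomp}, and using \eqref{eq:hcurv} and \eqref{eq:hder}, proves (c) and (d).
\end{proof}

Optimal fits exist on this event. Indeed, by \eqref{eq:outside}, $H$ is bounded below and tends to infinity as $\sigma\to0$. For fixed $M$, it tends to zero from below as $\sigma\to\infty$, so it has a minimizer in $\sigma$.

We now prove the theorem on the event of Lemma~\ref{lem:basic}. Write
\[
H_j=H(\hM_j,\hs_j),\qquad D_j=D(\hM_j-L),\qquad\pi_j=w_j\frac{(n+p)C^f_{2\alpha}}{2NC^f_\alpha},
\]
so that $\DIC(j)=H_j+\pi_j\hs_j^{-\alpha}$. Since $w_r\le\gamma r$, condition \eqref{eq:size} gives $\pi_r+1/N\le Cc_1$.

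Let $k\le K$ satisfy $\DIC(k)\le\DIC(r)$. Admissibility and (a) give $\hs_r\in J$. For small $c_1$, we then have $H_k\le H_r+C\pi_r\le H(L,1)+c_3$, so $\hs_k\in J$ as well. For $j\in\{k,r\}$, admissibility and (c) give
\[
N(H_j-H_r)\ge N\{H_j-H(L,\hs_j)\}-1\ge c_0D_j/4-C\Lambda_j .
\]
The case $j=r$ shows that $D_r\le C\Lambda_r$. Note also that $\Lambda_r\le2\Lambda_k$.

The scale equation and (d) give $N|\partial_\sigma H(L,\hs_j)|\le C(D_j+\Lambda_j)$. Hence (b) yields $N|\hs_k-\hs_r|\le C(D_k+\Lambda_k)$. Therefore
\begin{align*}
0&\ge N(H_k-H_r)+N\pi_r(\hs_k^{-\alpha}-\hs_r^{-\alpha})+N(\pi_k-\pi_r)\hs_k^{-\alpha}\\
&\ge(c_0/4-C\pi_r)D_k-C\Lambda_k+N(\pi_k-\pi_r)\hs_k^{-\alpha}.
\end{align*}
Take $c_1$ small and multiply by $\hs_k^\alpha$. We conclude that $\DIC(k)\le\DIC(r)$ implies
\begin{equation}\label{eq:master}
c_4D_k+(w_k-w_r)(n+p)\le C_4(k+r+1)\Lambda,
\end{equation}
where $c_4,C_4>0$ depend only on $f,\alpha,c_0$.

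\emph{Part 1.} For $k<r$ we have $D_k\ge(r-k)\Gamma(L)$, $\ w_r-w_k\le2\gamma(r-k)$ and $k+r+1\le2r$. So \eqref{eq:master} would give $c_4\Gamma(L)\le2\gamma(n+p)+2C_4r\Lambda$. This is false for large $C_1$.

\emph{Part 2.} For $k>r$ we have $w_k-w_r\ge\gamma(k-r)$ and $k+r+1\le2(r+1)(k-r)$. So \eqref{eq:master} would give $\gamma(n+p)\le2C_4(r+1)\Lambda$. This is false for $C_1>2C_4$.

\emph{Part 3.} Take $k=\widehat r$ and $C_1\ge4C_4$. Then \eqref{eq:master} gives
\[
4c_4D_{\widehat r}+3\widehat r\,\tau(n+p)\le(5r+1)\tau(n+p).
\]
If $r=0$, this forces $\widehat r=0$, and then $D_{\widehat r}=0$. If $r\ge1$, then $5r+1\le6r$ and both claims follow.

In Corollary~\ref{cor:exact}, $\gamma(n+p)=C_1(r+1)\Lambda$. Its hypotheses therefore imply \eqref{eq:size} and the conditions of parts 1 and 2. \qed

\subsection{Proof of Theorem~\ref{thm:penalty}}

By Proposition~\ref{prop:contam}, Lemma~\ref{lem:basic} applies with $\varepsilon=0$ and $K=r+1$. For $k\in\{r,r+1\}$, optimality gives $H_k\le\inf_\sigma H(L,\sigma)+1/N$. Parts (a) and (c) then give $\hs_k\in J$ and $D_k=O_P((r+1)n)$. The quantity $\partial_\sigma H(L,1)$ is an average of $N$ independent bounded centred terms, so it is $O_P(1/n)$. Parts (b) and (d) now yield
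\begin{equation}\label{eq:scale}
\hs_k-1=O_P\big((r+1)/n\big),\qquad k\in\{r,r+1\}.
\end{equation}
Put $\kappa=C^f_{2\alpha}/(2C^f_\alpha)$. It follows that
\begin{equation}\label{eq:diff}
N\{\DIC(r+1)-\DIC(r)\}=\tau\kappa(n+p)-N(H_r-H_{r+1})+O_P\big((r+1)^2\big).
\end{equation}

\emph{Part 1.} Let $\psi=\partial_xV(\cdot,1)=-(1+\alpha)f^{\alpha-1}f'$. This function is odd and bounded. Integrating by parts for the first identity, we find
\[
a:=\E\psi'(E_{11})=(1+\alpha)C^f_\alpha,\qquad b:=\E\psi(E_{11})^2=(1+\alpha)^2C^f_{2\alpha}.
\]
Let $\Psi$ and $\Psi'$ have entries $\psi(E_\omega)$ and $\psi'(E_\omega)$. Let $\Phi$ and $\Phi'$ have entries $\partial_xV$ and $\partial_x^2V$, evaluated at $((X-\hM_r)_\omega,\hs_r)$. These functions are bounded and Lipschitz, so
\[
\|\Phi-\Psi\|_F^2+\|\Phi'-\Psi'\|_F^2\le C\{D_r+N(\hs_r-1)^2\}=o_P(n^{3/2}).
\]

Let $(s_l,u_l,v_l)$, $l\le\lceil\sqrt n\rceil$, be the leading singular triples of $\Psi$. The matrices $u_lv_l^\top$ are orthonormal. By Bessel's inequality, some $l$ satisfies $\langle\Phi-\Psi,u_lv_l^\top\rangle=o_P(\sqrt n)$. For this $l$, put $B=(s_l/a)u_lv_l^\top$. By (F4), $\|B\|_F=O_P(\sqrt n)$ and $\max_\omega|B_\omega|=O_P(n^{-2/5})$. Taylor's formula gives
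\[
N\{H_r-H(\hM_r+B,\hs_r)\}=\langle\Phi,B\rangle-\tfrac12\langle\Phi',B\circ B\rangle+O_P(n^{3/5}),
\]
where $\circ$ is the entrywise product.

Here $\langle\Phi,B\rangle=s_l^2/a+o_P(n)$. The matrix $B\circ B$ has rank one and Frobenius norm $O_P(n^{1/10})$. Moreover,
\[
\|\Phi'-a\mathbf 1\mathbf 1^\top\|_{\rm op}\le\|\Phi'-\Psi'\|_F+\|\Psi'-a\mathbf 1\mathbf 1^\top\|_{\rm op}=o_P(n^{3/4}).
\]
Hence $\langle\Phi',B\circ B\rangle=s_l^2/a+o_P(n)$. Since $\hM_r+B$ has rank at most $r+1$, optimality gives
\begin{equation}\label{eq:gain}
N(H_r-H_{r+1})\ge\frac b{2a}(\sqrt n+\sqrt p)^2-o_P(n)=\tau_a\kappa(n+p)-o_P(n).
\end{equation}
Together with \eqref{eq:diff}, this proves part 1.

\emph{Part 2.} Let $L=0$, and define
\[
G=N\sup_{\rank M\le1}\{H(0,1)-H(M,1)\},\qquad\tau^*_{n,p}=\frac{\E G}{\kappa(n+p)} .
\]
By Assumption~\ref{as:noise} and Lemma~\ref{lem:process}, there is a random variable $R\ge0$ with $\E R\le Cn$ such that
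\[
N\{H(0,1)-H(M,1)\}\le R-c_0D(M)/2\qquad\text{whenever }\rank M\le1 .
\]
So $0\le G\le R$, and $\tau^*_{n,p}$ is bounded.

If $M$ comes within $\beta$ of the supremum $G$, then $D(M)\le C(R+\beta)$. Let $G^\omega$ be the value of $G$ after $E_\omega$ is replaced by an independent copy. Using the same $M$ shows that $G-G^\omega\le\beta+C\min\{|M_\omega|,1\}$. Letting $\beta\to0$ gives $\sum_\omega(G-G^\omega)_+^2\le CR$. By the Efron--Stein inequality, $\operatorname{Var}G\le Cn$.

The scale equation, the boundedness of $\partial_\sigma^2V$ and \eqref{eq:scale} give $N|H(\hM_k,1)-H_k|=O_P(1)$ for $k=0,1$. With optimality, this shows that $N(H_0-H_1)=G+O_P(1)$. So \eqref{eq:diff} becomes
\[
N\{\DIC(1)-\DIC(0)\}=(\tau-\tau^*_{n,p})\kappa(n+p)+O_P(\sqrt n),
\]
which proves the two limits. Also, \eqref{eq:gain} gives $\liminf\tau^*_{n,p}\ge\tau_a$.

Finally, take $M=xy^\top$ with
\[
x=(t,E_{21}/t,\dots,E_{n1}/t)^\top,\qquad y=(t,E_{12}/t,\dots,E_{1p}/t)^\top .
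\]
This matrix agrees with $E$ on the first row and column, except at $(1,1)$. Its entries outside that row and column tend to zero as $t\to\infty$. Since $V(\cdot,1)$ is bounded, the law of large numbers gives
\[
G\ge(n+p)\{\E V(E_{11},1)-V(0,1)\}-o_P(n)=\tau_b\kappa(n+p)-o_P(n).
\]
Thus $\liminf\tau^*_{n,p}\ge\tau_b$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part 1.} Let $L=\theta xy^\top$, where $x$ and $y$ are independent uniform sign vectors and $\theta^2=1/(2\sqrt N)$. Then $\Gamma(L)=\sqrt N/2$. Let $(x',y')$ be an independent copy of $(x,y)$. The likelihood ratio of this mixture against $L=0$ has second moment
\[
\E\exp\big(\theta^2\langle x,x'\rangle\langle y,y'\rangle\big)\le\E\exp\big(\theta^4p\langle x,x'\rangle^2/2\big)\le(1-\theta^4N)^{-1/2}=2/\sqrt3 .
\]
The total variation distance is therefore at most $\frac12(2/\sqrt3-1)^{1/2}<1/5$. So the two error probabilities sum to at least $4/5$.

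\emph{Part 2.} Let $t_1=\lfloor\varepsilon p\rfloor\ge\varepsilon p/2$ and $t_2=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. Then $rt_1\le p$ and $r^2t_2\le n/2$. Build an $n\times r$ matrix $Y'$ from two kinds of rows.
\begin{itemize}
\item The $rt_2$ \emph{special} rows are the standard basis vectors of $\R^r$, each repeated $t_2$ times.
\item The remaining, \emph{ordinary}, rows have coordinates summing to zero, and any $r-1$ of them are linearly independent.
\end{itemize}
Let $Y$ be $Y'$ with its special rows set to zero. Choose $\theta\ge1$ so large that every linearly independent set of rows of $\theta Y'$ stays independent when each entry is changed by less than $1$. Let $L$ and $L'$ consist of $t_1$ copies of $\theta Y$ and $\theta Y'$, respectively, placed side by side and padded with zero columns. Their ranks are $r-1$ and $r$, and $L'-L$ is $\varepsilon$-sparse.

Let $\rank M\le k<r$ and fix one of the $t_1$ blocks. Call a row \emph{bad} if, in this block, $M$ and $L'$ differ by at least $1$ in some entry of that row. The rows of $Y'$ that are not bad span a space of dimension at most $k$. There are two cases.
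\begin{itemize}
\item If at most $r-2$ ordinary rows are not bad, then at least $n-rt_2-(r-2)\ge n/2\ge r^2t_2$ rows are bad.
\item Otherwise the ordinary rows that are not bad span the whole hyperplane. Then $k=r-1$, and all $rt_2$ special rows are bad.
\end{itemize}
In both cases at least $(r-k)rt_2$ rows are bad. Summing over the blocks gives $\Gamma(L')\ge rt_1t_2$. For $L$ we need only consider $k\le r-2$, where the first case applies, so $\Gamma(L)\ge t_1n/(2r)$. Finally, the signal $L$ with $S=L'-L$ and the signal $L'$ with $S=0$ produce the same data. \qed

\subsection{Proofs of Propositions~\ref{prop:contam} and~\ref{prop:incoh}}

\begin{proof}[Proof of Proposition~\ref{prop:contam}]
First let $\delta=0$. Then $h(x,\sigma)-h(0,1)$ is the DPD between $f$ and $\sigma^{-1}f((\cdot-x)/\sigma)$. It is positive unless these densities coincide \citep{basu}, that is, unless $(x,\sigma)=(0,1)$. Integration by parts shows that the Hessian of $h$ at $(0,1)$ is diagonal, with positive entries
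\[
(1+\alpha)\int(f')^2f^{\alpha-1}\qquad\text{and}\qquad(1+\alpha)\int\{f(y)+yf'(y)\}^2f^{\alpha-1}(y)\,dy .
\]
Moreover, $h(0,1)=-A_f/\alpha<0$. Uniformly in $x$, we have $h\to0$ as $\sigma\to\infty$ and $\sigma^\alpha h\to A_f$ as $\sigma\to0$. Also $\sigma^\alpha h\to A_f$ as $|x|\to\infty$, locally uniformly in $\sigma$. By compactness, $\{h(x,\sigma)-h(0,1)\}/\max\{1,\sigma^{-\alpha}\}$ is bounded away from zero outside any neighbourhood of $(0,1)$. This proves the case $\delta=0$.

Contamination changes $h$ by at most $C\delta\sigma^{-\alpha}$, and it changes the first two derivatives near $(0,1)$ by at most $C\delta$. It also keeps $h$ even in $x$. For small $\delta$, the function is therefore uniformly strongly convex on a fixed neighbourhood of $(0,1)$, with minimizer $(0,\sigma_*)$ and $\sigma_*=1+O(\delta)$. The lower bound outside this neighbourhood persists. Taking $\sigma_*$ as the unit gives Assumption~\ref{as:noise}, uniformly in $Q$.
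\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:incoh}]
For the upper bound, drop the last singular component of $L$. For the lower bound, put $m=\min(n,p)/(2\mu r)\ge22r$. Let $\rank M\le k<r$ and $\Delta=M-L$, so that $\rank\Delta\le2r$. If $D(\Delta)>m^2/(242r)$, then $D(\Delta)/(r-k)$ exceeds the second term of the minimum.

Otherwise, by Lemma~\ref{lem:sparse}(a), a maximal matching of entries with $|\Delta_\omega|>1$ has at most $m$ elements. Delete its rows and columns. By maximality, no entry larger than $1$ in absolute value remains. By incoherence, the remaining rows of each singular vector matrix have a Gram matrix with eigenvalues at least $1/2$. So the remaining submatrix of $L$ has $r$ singular values of size at least $\lambda_r/2$. The Eckart--Young theorem gives $D(\Delta)\ge(r-k)\lambda_r^2/4$.
\end{proof}

\end{document}
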